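# A short proof of superior accuracy in quantum stochastic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive model with too little memory must make errors. Yang *et al.* showed that quantum memory can reduce these errors, and certified the advantage with a theorem: a search over mergers of causal states bounds the distortion of every classical unifilar model of a given dimension. Here we derive that theorem directly from the chain rule for relative entropy. The proof is one chain of three inequalities. It holds for every stationary process, memory dimension and block length, and it also gives tightness for Markov processes. We then exhibit a qubit model that beats the bound, so the quantum advantage can be checked entirely by hand.

## Introduction

To forecast a time series, a machine must carry a record of what it has seen. For exact classical prediction, the smallest such record is the causal state [1, 2]. Quantum machines can sometimes make the same predictions with less memory [3, 4]. When memory is too scarce for exact prediction, the relevant comparison is which machine makes the smaller error.

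Yang *et al.* [5] showed that quantum machines can win this comparison. Such a claim requires a limit on all classical competitors, and their main theorem supplies it. They enlarge the class of models to a hierarchy of *pre-models*, prove that a model's distortion is independent of the prediction horizon, and find the structure of an optimal pre-model by reassigning pasts one at a time. Together with tightness for Markov processes, this takes nine lemmas. Later applications of the bound follow the same route [6, 7].

Here we ask: *can the bound be read off from the competing model itself?* A model with $d$ states has only $d$ predictions to offer for the next block of symbols. On each block it therefore errs at least as much as the best of those predictions, and which one is best depends only on the causal state. Summing over blocks proves the theorem.

The ingredients are familiar. Choosing the best of $d$ predictions is the nearest-neighbour rule of quantization [8, 9], and the same comparison drives Lemma 6 of Ref. [5]. Marzen and Crutchfield showed that lossy prediction may compress causal states in place of pasts [10]. Closest in method, Feng and Meng [11, Theorem 4.2] use the one-symbol chain rule and treat the output laws of a generator's states as a codebook, obtaining a bound in terms of squared quantization error. Applying this idea to blocks, and keeping the relative entropy, gives exactly the bound of Ref. [5]. The longer blocks matter: in our example, the one-symbol bound is too weak to certify the advantage.

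## Results

**Classical models and distortion –** Let $(X_t)_{t\in\mathbb Z}$ be a stationary process over a finite alphabet $\mathcal X$. Write $X_{a:b}=X_a\cdots X_{b-1}$, and $X_{:t}$ for the entire past at time $t$. The *causal state* $S_t=\varepsilon(X_{:t})$ is the conditional law of $X_tX_{t+1}\cdots$ given that past. We write $P^K_s$ for the law that causal state $s$ assigns to the next $K$ symbols. By stationarity, all $S_t$ have the same distribution. There may be infinitely many causal states.

A *unifilar model* of dimension $d$ has states $r\in\{1,\dots,d\}$, output probabilities $q(x|r)$, a deterministic update $\delta(r,x)$, and a measurable encoding $\mathcal E$ from pasts to states. Started in $r$, it emits a word with probability

$$
Q^L_r(x_{0:L})=\prod_{t=0}^{L-1}q(x_t|r_t),\qquad r_0=r,\quad r_{t+1}=\delta(r_t,x_t). \tag{1}
$$

Ref. [5] also requires the encoding to be *consistent* with the update, meaning $\mathcal E(x_{:t+1})=\delta(\mathcal E(x_{:t}),x_t)$. Our lower bound does not need this condition, and the optimal models we construct satisfy it.

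Let $\mathcal D(p\|q)=\sum_w p(w)\log[p(w)/q(w)]$ be the relative entropy, in bits. The *distortion* $D_e$ of a model is defined by

$$
D_L=\frac1L\,\mathbb E\,\mathcal D\big(P^L_{S_0}\,\big\|\,Q^L_{\mathcal E(X_{:0})}\big),\qquad D_e=\liminf_{L\to\infty}D_L. \tag{2}
$$

This agrees with the limit used in Ref. [5] whenever that limit exists.

**Quantum models –** A quantum model of dimension $d$ encodes each past as a unit vector $|\psi\rangle\in\mathbb C^d$. Its dynamics are given by Kraus operators with $\sum_xA_x^\dagger A_x=\mathbb I$. It emits $x$ with probability $\|A_x|\psi\rangle\|^2$, after which the memory holds $A_x|\psi\rangle$, normalized. The map $|\psi\rangle|0\rangle\mapsto\sum_xA_x|\psi\rangle|x\rangle$ is an isometry, so each step can be carried out by a fixed unitary and a measurement of the output register. Distortion is again given by Eq. (2), using the output law of the quantum model.

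**The classical limit –** The search in Box 2 of Ref. [5] is restated here as Box 1.

> **Box 1: The merging bound.**
>
> **Inputs:** a process, a dimension $d$ and a block length $K$.
>
> **Algorithm:**
>
> (a) Merge the causal states using a measurable map $f$ into $\{1,\dots,d\}$.
>
> (b) Give the merged states arbitrary distributions $G_1,\dots,G_d$ on $\mathcal X^K$.
>
> (c) Minimize the error per symbol over both choices.
>
> **Output:**
> $$B_K(d)=\inf_{f,\,G}\ \frac1K\,\mathbb E\,\mathcal D\big(P^K_{S_0}\,\big\|\,G_{f(S_0)}\big). \tag{3}$$

Allowing fewer than $d$ classes does not affect the output, since a class can be split into parts with the same $G_r$.

The main theorem of Ref. [5] states that every unifilar model of dimension $d$ satisfies

$$
D_e\ \ge\ B_K(d). \tag{4}
$$

We prove this for every $K\ge1$, including the Markov order when it is finite (Theorem 1 of Appendix A). For Markov processes, $B_1(d)$ is attained (Theorem 2).

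**Provable quantum advantage –** In the uniform renewal process $\mathcal U_3$, successive 1s are separated by zero, one or two 0s, independently and with equal probability. With $d=2$, this is the case that Ref. [5] trained numerically and ran on hardware. Appendix B gives an explicit qubit model and evaluates the classical bound:

$$
D_e^{\rm qubit}=\tfrac12\log\tfrac{19}{18}\approx0.039,\qquad
D_e^{\rm classical}\ \ge\ B_2(2)=\tfrac1{12}\log\tfrac{27}{16}\approx0.063 .
$$

This qubit model is therefore more accurate than every two-state unifilar model.

## Discussion

Three stages of the original argument drop out. We compare each model directly with one candidate in Box 1, so the pre-model hierarchy is unnecessary (Lemmas 1, 4 and 9 of Ref. [5]). We bound each block separately, so we never need the identity $D_e=D_K$ or stationarity of the model's memory (Lemmas 2 and 3). We never optimize over encodings of pasts, so we need neither the existence nor the structure of an optimal encoding (Lemmas 5–8). The learning algorithm, numerical surveys and experiment of Ref. [5] are separate contributions, which we do not revisit.

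The restriction to unifilar models, shared with Ref. [5], cannot be removed. Take distinct, strictly positive distributions $u,v$ on $\{0,1,2\}$, and consider the Markov chain with transition law $\frac x2u+(1-\frac x2)v$ from symbol $x$. Its three transition laws differ, so $B_1(2)>0$. Now let a two-state machine emit according to $u$ in one state and $v$ in the other, and enter the first state with probability $x/2$ after emitting $x$. Every symbol after the first has the correct conditional law, so $D_e=0$. Certifying an advantage over machines with random updates requires a different bound.

## Methods

**Relative entropy –** We use two textbook facts [12, Theorems 2.5.3 and 2.6.3]. The first is the chain rule. If two laws on a finite product set factor into conditional distributions, $p=\prod_jp_j(w_j|w_{<j})$ and $q=\prod_jq_j(w_j|w_{<j})$, then

$$
\mathcal D(p\|q)=\sum_j\mathbb E_p\,\mathcal D\big(p_j(\cdot|W_{<j})\,\big\|\,q_j(\cdot|W_{<j})\big). \tag{5}
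$$

This follows by expanding $\log(p/q)$ as a sum, and it allows the value $+\infty$. The second is that $\mathcal D(p\|q)\ge0$, with equality only when $p=q$.

**Evaluating the bound –** Step (b) of Box 1 is solved by the usual centroid rule [9]. Fix $f$, put $W=X_{0:K}$, and let $\bar G_r$ be the law of $W$ given $f(S_0)=r$. Inserting $\bar G_r$ into the logarithm gives

$$
\mathbb E\,\mathcal D\big(P^K_{S_0}\|G_{f(S_0)}\big)=H(W|f(S_0))-H(W|S_0)+\sum_r\Pr[f(S_0)=r]\,\mathcal D(\bar G_r\|G_r),
$$

where $H$ is Shannon entropy and classes of probability zero are omitted. Hence $G_r=\bar G_r$ is optimal, and

$$
K\,B_K(d)=\inf_f\big[H(W|f(S_0))-H(W|S_0)\big]. \tag{6}
$$

With finitely many causal states there are finitely many maps $f$, so the infimum is attained.

## Appendix A: Bounding the distortion of classical models

### 1. Arbitrary stationary processes

**Theorem 1** (Theorem 1 of Ref. [5]). *For every stationary process and all $d,K\ge1$, every unifilar model of dimension $d$ has $D_e\ge B_K(d)$.*

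*Proof.* Drive the model with the true symbols, setting $R_0=\mathcal E(X_{:0})$ and $R_{t+1}=\delta(R_t,X_t)$. Given everything before time $t$, the next $K$ symbols have law $P^K_{S_t}$. By Eq. (1), the model assigns them the law $Q^K_{R_t}$.

For each causal state $s$, let $f(s)$ be the smallest $r$ that minimizes $\mathcal D(P^K_s\|Q^K_r)$. This map is measurable, because it compares finitely many measurable functions of $s$. With $n=\lfloor L/K\rfloor$,

$$
\begin{aligned}
L\,D_L\ &\ge\ \sum_{j=0}^{n-1}\mathbb E\,\mathcal D\big(P^K_{S_{jK}}\,\big\|\,Q^K_{R_{jK}}\big)\\
&\ge\ \sum_{j=0}^{n-1}\mathbb E\,\mathcal D\big(P^K_{S_{jK}}\,\big\|\,Q^K_{f(S_{jK})}\big)\\
&\ge\ nK\,B_K(d).
\end{aligned}
\tag{7}
$$

The first line is the chain rule (5), applied to consecutive blocks given $X_{:0}$ and then averaged over $X_{:0}$. It discards only the nonnegative term from an incomplete last block. The second line holds by the choice of $f$. The third holds because $S_{jK}$ is distributed as $S_0$, and $(f,Q^K_1,\dots,Q^K_d)$ is a candidate in Eq. (3).

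Dividing by $L$ and letting $L\to\infty$ completes the proof. ∎

### 2. Markov processes

**Theorem 2** (Theorem 2 of Ref. [5]). *For a stationary Markov process, the least distortion of a unifilar model of dimension $d$ is $B_1(d)$. It is attained by a model whose encoding is consistent and merges causal states.*

*Proof.* The Markov property gives $S_t=s(X_{t-1})$ for some function $s$ on $\mathcal X$. There are thus finitely many causal states, and by Eq. (6) some pair $(f,G)$ attains $B_1(d)$. Define

$$
q(\cdot|r)=G_r,\qquad \delta(r,x)=f(s(x)),\qquad \mathcal E(x_{:0})=f(s(x_{-1})).
$$

This encoding is consistent, and $R_t=f(S_t)$ for all $t\ge0$. For $K=1$ the first line of Eq. (7) is an equality, and each of its terms equals $B_1(d)$. Hence $D_L=B_1(d)$ for all $L$. By Theorem 1, no model of dimension $d$ does better. ∎

## Appendix B: An explicit quantum model of the renewal process

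The causal state of $\mathcal U_3$ is its *age* $k\in\{0,1,2\}$, the number of 0s since the last 1. The three ages have stationary probabilities $\frac12,\frac13,\frac16$, and they emit a 1 with probabilities $\frac13,\frac12,1$.

**Theorem 3.** *For $\mathcal U_3$ and every $K\ge2$, we have $B_K(2)=\frac1{6K}\log\frac{27}{16}$. There is a qubit model with*

$$
D_e=\tfrac12\log\tfrac{19}{18}\ <\ B_3(2)\ <\ B_2(2).
$$

The qubit model thus also beats the bound at $K=3$, the block length used for this example in Ref. [5].

*Proof. The classical bound –* Let $T$ be the number of 0s still to come before the next 1. The pair $(S_0,T)$ is uniform on the six pairs of nonnegative integers with sum at most 2. For $K\ge2$, the word $W=X_{0:K}$ determines $T$, and given $T$ it is independent of $S_0$. The term $H(W|T)$ therefore cancels in Eq. (6), and we may replace $W$ by $T$.

In units of $\frac16$, ages $0,1,2$ give $T=0,1,2$ the weights $(1,1,1)$, $(1,1,0)$ and $(1,0,0)$. Merging ages adds their weights. A class with weights $m_i$ and total $m$ contributes $\log\big(m^m/\prod_im_i^{m_i}\big)$ to $6H(T|f(S_0))$, where $0^0=1$. Without merging, this gives $6H(T|S_0)=\log108$. The three partitions into two classes give:

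| Merged ages | $6H(T\mid f(S_0))$ | Excess over $\log108$ |
|---|---|---|
| 1 and 2 | $\log(729/4)$ | $\log(27/16)$ |
| 0 and 1 | $\log(3125/16)$ | $\log(3125/1728)$ |
| 0 and 2 | $\log256$ | $\log(64/27)$ |

The first row is the smallest, which proves the formula for $B_K(2)$.

*The qubit model –* As in earlier quantum models of renewal processes [6, 13], we let each 1 reset the memory. Put

$$
v_0=\begin{pmatrix}3\sqrt3\\7\end{pmatrix},\qquad
v_1=\begin{pmatrix}-3\sqrt3\\5\end{pmatrix},\qquad
v_2=\begin{pmatrix}-3\sqrt3\\1\end{pmatrix}.
$$

Their squared norms are $76$, $52$ and $28$. Encode age $k$ as $|\sigma_k\rangle=v_k/\|v_k\|$, and take

$$
A_0=\begin{pmatrix}1/6&-\sqrt3/2\\ \sqrt3/6&1/2\end{pmatrix},\qquad
A_1=\frac{\sqrt8}{3}\,|\sigma_0\rangle\langle0|,
$$

where $\langle0|=(1,0)$. These operators are complete, since $A_0^\dagger A_0=\mathrm{diag}(\frac19,1)$ and $A_1^\dagger A_1=\mathrm{diag}(\frac89,0)$.

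Direct multiplication gives $A_0v_0=v_1$ and $A_0v_1=v_2$, while $A_1$ returns the memory to $|\sigma_0\rangle$ up to sign. Along any sequence that $\mathcal U_3$ can produce, the memory therefore encodes the current age. Since $\|A_1v_k\|^2=24$ for each $k$, the model emits a 1 with probabilities $\frac6{19},\frac6{13},\frac67$ at ages $0,1,2$.

Applying the chain rule one symbol at a time now gives, for every $L$,

$$
D_L=\Big(\tfrac16\log\tfrac{19}{18}+\tfrac13\log\tfrac{38}{39}\Big)
+\Big(\tfrac16\log\tfrac{13}{12}+\tfrac16\log\tfrac{13}{14}\Big)
+\tfrac16\log\tfrac76
=\tfrac12\log\tfrac{19}{18},
$$

where the three groups come from the three ages. Finally, $(1+\frac1{18})^9<\sqrt e<\frac{27}{16}$, so $D_e<\frac1{18}\log\frac{27}{16}=B_3(2)$. ∎

For comparison, merging ages 0 and 1 in Eq. (6) with $K=1$ gives $B_1(2)\le\frac16\log\frac{3125}{2916}\approx0.017$. This lies below the distortion of the qubit model, so certifying its advantage through Box 1 requires blocks of at least two symbols.
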